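# HOW STABLY CAN REFERENCE OBJECTIVES BE ANSWERED? THE EXPONENT 1/6 FOR RANDOMIZED RESPONSES IN CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A reference objective method answers each point of the objective space, attainable or not, with a point of the Pareto frontier, and leaves frontier points unchanged. This paper asks how small the Euclidean Lipschitz constant of the answer can be made. The problems are convex, with $n$ objectives and free disposal, and the frontier is the set of weakly Pareto-minimal points. For deterministic methods, an elementary argument shows that the best worst-case constant is $\sqrt n$. The two main results concern methods that may use random numbers:

-- Every such problem admits a randomized method with constant at most $Cn^{1/6}$ in expectation. The method respects every attainable vector of aspiration levels.

-- There are linear problems, all of whose frontier points are properly Pareto-minimal, on which every randomized method has constant at least $cn^{1/6}(\log n)^{-10/3}$.

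The optimal exponent is thus $1/6$. The lower bound also covers methods that answer with a list of alternatives, and it excludes a uniform stability estimate for reference trajectories in $L^2$.

## 1. INTRODUCTION

Wierzbicki 1979 [14] proposed to build multiobjective optimization on aspiration levels instead of weighting coefficients. In his theory the reference objective may lie anywhere, and a reference objective that is already Pareto-minimal with bounded trade-offs is returned as a solution. The theory is set in a Hilbert space, so that whole trajectories can serve as goals. In the interactive procedure, the reference objective is also perturbed, in proportion to its distance from the answer, to produce several proposals.

A decision maker steers such a procedure by making corrections to his aspirations. This raises three questions:

-- Can a small correction be guaranteed to cause a small change in the answer, however many objectives there are?

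-- Is it as easy to give this guarantee for attainable reference objectives as for unattainable ones?

-- How much can be gained by perturbing the reference objective, or by any other use of random or multiple answers?

Continuous dependence on the reference objective was later studied by Wierzbicki 1986 [15] under the name of local controllability. For convex problems, two classical constructions mark the known ground. An unattainable point can be projected on the attainable set, with Lipschitz constant 1. An arbitrary point can be moved to the frontier along a fixed direction, as in Chebyshev scalarization or the method of Pascoletti and Serafini [13], with constant $\sqrt n$.

Random answers have been studied in metric geometry, where they are called stochastic retractions (Ohta [12]). The method of Lee and Naor [6] gives a stochastic retraction with constant $O(\sqrt n)$ onto any closed subset of Euclidean space; see also Naor [10]. For general subsets the constant cannot be of lower order than $n^{1/4}$ (Mendel and Naor [7]). Epasto, Mahdian, Mirrokni and Zampetakis [1] treat the related problem of choosing an almost largest coordinate in a Lipschitz way. For random answers on convex frontiers, we know of no earlier upper bound of lower order than $\sqrt n$, and of no earlier lower bound growing with $n$.

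The next chapter determines the exponent for convex frontiers. Chapter 3 draws consequences for scanning procedures, reference trajectories and the extension of functions. The two main proofs are given in the Appendices.

## 2. BASIC THEORY

### Response Rules

The objective space is $\mathbb R^n$, $n\ge2$, with the Euclidean norm and the positive cone $D=\mathbb R^n_+$. All objectives are minimized. Inequalities and minima of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *convex problem* is a nonempty closed convex set $Q\neq\mathbb R^n$ with $Q+D=Q$. Typically $Q=Q_0+D$, where $Q_0$ is the set of outcomes, so that $Q$ consists of the aspiration levels that can be met. The *frontier* $\partial Q$ is the set of weakly Pareto-minimal points of $Q$.

Call $Q$ *regular* if it is defined by finitely many inequalities $\langle\lambda,q\rangle\ge\gamma$ with strictly positive vectors $\lambda$. Each frontier point then minimizes one of these weighted sums. It is therefore properly Pareto-minimal, and it is among the points reproduced by Lemma 4 of [14]. Our lower bounds use regular problems only.

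A *response rule* is a family of random points $R(x)\in\partial Q$, $x\in\mathbb R^n$, on a common probability space, with $R(x)=x$ for $x\in\partial Q$. Properties of $R(x)$ are understood to hold almost surely for each $x$. One may think of the random numbers as being drawn once, before the interactive session. The *sensitivity* of the rule is the least $L\le\infty$ such that

$$\mathbb E\|R(x)-R(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'. \tag{1}$$

The rule may depend on $Q$ in any way, and need not come from a scalarizing function.

### Deterministic Responses

The following elementary fact provides the benchmark.

**Lemma 1** (Deterministic Sensitivity). *Every convex problem has a deterministic rule with sensitivity at most $\sqrt n$. No smaller number suffices for all regular problems.*

*Proof.* Let $R(x)$ be the point where the line $x+\mathbb R\mathbf 1$ meets $\partial Q$. The coordinates of $p=R(x)-R(x')$ are neither all positive nor all negative, so $|\langle\mathbf 1,p\rangle|\le\sqrt{n-1}\,\|p\|$. The component of $p$ orthogonal to $\mathbf 1$ thus has norm at least $\|p\|/\sqrt n$. It equals the corresponding component of $x-x'$, which proves the first assertion.

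For the second, take a small $\eta>0$ and the simplicial cone
$$Q=\{q:\ q^i+\eta\langle\mathbf 1,q\rangle\ge0,\ i=1,\dots,n\}.$$
A continuous rule has $R(x)=0$ for some $x\in Q\setminus\{0\}$. Otherwise $x\mapsto R(x)/\langle\mathbf 1,R(x)\rangle$ would retract the simplex $\{x\in Q:\langle\mathbf 1,x\rangle=1\}$ onto its boundary, contrary to Brouwer's theorem.

This $x$ is interior. Averaging the constraints gives $\operatorname{dist}(x,\partial Q)\le s\|x\|$, where $s=(1+n\eta)/\sqrt n<1$. The ray through a nearest frontier point lies in $\partial Q$ and makes with $x$ an acute angle of sine at most $s$. Take $y$ on this ray with $y-x\perp x$. Then $\|y-x\|\le s\|y\|=s\|R(y)-R(x)\|$. Hence $L\ge1/s$, and we let $\eta\to0$. ∎

### Randomized Responses

The obstruction in Lemma 1 is topological. A random rule can avoid it by jumping, provided that a jump is unlikely to fall between two given nearby points.

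**Theorem 1** (A Randomized Rule). *Every convex problem has a response rule with sensitivity at most $Cn^{1/6}$. For $x\notin Q$, its answer is the projection of $x$ on $Q$. For $x\in Q$,*
$$R(x)\le x,\qquad \|R(x)-x\|\le Cn^{1/6}\operatorname{dist}(x,\partial Q). \tag{2}$$
*Except for the inequality $R(x)\le x$, the same holds for every nonempty closed convex set $Q\ne\mathbb R^n$.*

The proof is in Appendix A. Its idea is as follows. Consider an attainable point at distance about 1 from the frontier, and allow moves of length $\Lambda$. If a Gaussian perturbation of that length is likely to leave $Q$, we use it. If a proximal step of that length leads much deeper into $Q$, then the opposite step leaves $Q$.

In the remaining case we make both the proximal step and the perturbation, and then follow the normal at the nearest frontier point. The failure of the first two options forces this normal to change at a mean rate $O(\sqrt n/\Lambda^2)$. Balancing this rate against $\Lambda$ gives $\Lambda=n^{1/6}$.

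### The Limit of Randomization

**Theorem 2** (Lower Bound for All Rules). *For every $n\ge2$ there is a regular problem in $\mathbb R^n$ on which every response rule has sensitivity*
$$L\ge c\,\frac{n^{1/6}}{(\log n)^{10/3}}. \tag{3}$$
*The bound remains valid if only the distributions of the points $R(x)$ are specified, and their joint distribution in (1) may be chosen separately for each pair $x,x'$.*

The second assertion says that (3) holds for the Wasserstein distance $W_1$. Thus the exponent is $1/6$ both for rules on a common probability space and for stochastic retractions.

The proof is in Appendix B. The constraints of the example are indexed by the words of a random code, and the objectives fall into two groups. The first group determines which constraints are close to a given reference objective. To reach a constraint by a short move, the answer must change the second group, and this change determines part of the index of the constraint up to a short list. Neighbouring reference objectives usually have disjoint lists, so their answers must be far apart. A code with several levels makes this work with nonnegative coefficients, as the Pareto order requires.

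The proof uses only finitely many reference objectives. It therefore applies also to the Pareto set of the compact polytope obtained by intersecting the example with a sufficiently large cube centred at the origin.

## 3. CONSEQUENCES FOR THE USE OF REFERENCE OBJECTIVES

### Scanning by Perturbed Reference Objectives

Suppose a procedure answers each $x$ with a list of $N$ frontier points, all equal to $x$ when $x\in\partial Q$. This is the form of the scan in [14, formula (19)]. Suppose also that the lists at $x$ and $x'$ can be matched so that the average distance between matched points is at most $L\|x-x'\|$.

The uniform distributions on the lists satisfy the hypothesis of Theorem 2. On the example of that theorem, (3) therefore holds for every $N$ and every design of the perturbations.

### Reference Trajectories

Let the objective space be $L^2[0;1]$ with its usual order. The step functions on $n$ equal intervals form an isometric, ordered copy of $\mathbb R^n$. Let $\Pi$ be the orthogonal projection on this copy, and let $Q$ be the example of Theorem 2.

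The problem $\Pi^{-1}Q$ is defined by finitely many linear inequalities with strictly positive weight functions. Any rule $R$ for it yields a rule $\Pi R$ for $Q$ with no greater sensitivity. Hence no finite bound on the sensitivity holds for all such trajectory problems, even with randomization. For unattainable reference trajectories alone, the projection has sensitivity 1. The loss of uniform stability comes from admitting attainable ones.

### Extension of Functions from a Convex Frontier

Let $Q\ne\mathbb R^n$ be any nonempty closed convex set, and let $\varphi$ be a 1-Lipschitz map from $\partial Q$ into a Banach space. By Theorem 1, $x\mapsto\mathbb E\,\varphi(R(x))$ is a $Cn^{1/6}$-Lipschitz extension of $\varphi$ to $\mathbb R^n$. For boundaries of convex sets this improves the bound $C\sqrt n$ of [6]. By [7], such a bound is impossible for general subsets.

## 4. CONCLUSIONS

The basic theory of reference objectives does not depend on the dimension, but it cannot be supplemented by a Euclidean stability estimate that is independent of both the dimension and the problem. For convex problems, the best worst-case sensitivity is $\sqrt n$ for deterministic rules and $n^{1/6+o(1)}$ for randomized ones.

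The bounds for randomized rules differ by a factor of order $(\log n)^{10/3}$, and we do not know whether a logarithm is needed. The constants have not been optimized, and no claim is made about the cost of computing the rule of Theorem 1.

## REFERENCES

[1] Epasto, A., M. Mahdian, V. Mirrokni, and M. Zampetakis, Optimal Approximation-Smoothness Tradeoffs for Soft-Max Functions, arXiv:2010.11450, 2020.

[2] Hiriart-Urruty, J.-B., Tangent Cones, Generalized Gradients and Mathematical Programming in Banach Spaces, *Mathematics of Operations Research*, Vol. 4, 79-97, 1979.

[3] Hoeffding, W., Probability Inequalities for Sums of Bounded Random Variables, *Journal of the American Statistical Association*, Vol. 58, 13-30, 1963.

[4] Kalai, A. and S. Vempala, Efficient Algorithms for Online Decision Problems, *Journal of Computer and System Sciences*, Vol. 71, 291-307, 2005.

[5] Kleinberg, J. and É. Tardos, Approximation Algorithms for Classification Problems with Pairwise Relationships, *Journal of the ACM*, Vol. 49, 616-639, 2002.

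[6] Lee, J.R. and A. Naor, Extending Lipschitz Functions via Random Metric Partitions, *Inventiones Mathematicae*, Vol. 160, 59-95, 2005.

[7] Mendel, M. and A. Naor, Spectral Calculus and Lipschitz Extension for Barycentric Metric Spaces, *Analysis and Geometry in Metric Spaces*, Vol. 1, 163-199, 2013.

[8] Moreau, J.J., Proximité et dualité dans un espace hilbertien, *Bulletin de la Société Mathématique de France*, Vol. 93, 273-299, 1965.

[9] Nazarov, F., On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure, *Lecture Notes in Mathematics*, Vol. 1807, 169-187, 2003.

[10] Naor, A., Extension, Separation and Isomorphic Reverse Isoperimetry, arXiv:2112.11523, 2021.

[11] Talagrand, M., How Much Are Increasing Sets Positively Correlated?, *Combinatorica*, Vol. 16, 243-258, 1996.

[12] Ohta, S., Extending Lipschitz and Hölder Maps between Metric Spaces, *Positivity*, Vol. 13, 407-425, 2009.

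[13] Pascoletti, A. and P. Serafini, Scalarizing Vector Optimization Problems, *Journal of Optimization Theory and Applications*, Vol. 42, 499-524, 1984.

[14] Wierzbicki, A.P., *The Use of Reference Objectives in Multiobjective Optimization -- Theoretical Implications and Practical Experience*, IIASA WP-79-66, 1979.

[15] Wierzbicki, A.P., On the Completeness and Constructiveness of Parametric Characterizations to Vector Optimization Problems, *OR Spektrum*, Vol. 8, 73-87, 1986.

## APPENDIX A: PROOF OF THEOREM 1

Three standard devices are borrowed: stabilizing a maximizer by noise [4], repeated trials with common random thresholds [5], and the randomized gluing of scales, cf. [6].

### Signed Distance

Let $f(x)=\operatorname{dist}(x,Q)-\operatorname{dist}(x,\mathbb R^n\setminus Q)$, as in [2]. Then
$$f(x)=\max_{\|a\|=1}\Big(\langle a,x\rangle-\sup_{q\in Q}\langle a,q\rangle\Big).$$
Indeed, each finite term is the signed distance to a half-space containing $Q$, and equality holds for a suitable supporting half-space at a frontier point nearest to $x$.

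Thus $f$ is convex and 1-Lipschitz. Since $Q+D=Q$, it is nonincreasing in each coordinate. At almost every $w$ the gradient exists, and then
$$\|\nabla f(w)\|=1,\qquad \nabla f(w)\le0,\qquad f(w+t\nabla f(w))\ge f(w)+t. \tag{A1}$$

If $f(p)\le-1$ and $f(q)>0$, the segment $[p,q]$ meets $\partial Q$ in a single point $X(p,q)$. For two such segments of length at most $\ell$,
$$\|X(p,q)-X(p',q')\|\le(1+\ell)\,\varepsilon,\qquad \varepsilon=\max(\|p-p'\|,\|q-q'\|). \tag{A2}$$
To see this, let the crossings occur at parameters $t\le t'$ in $(0;1)$. By the Lipschitz property and convexity,
$$-\varepsilon\le f(p'+t(q'-p'))\le-(1-t/t')\le-(t'-t).$$
So $t'-t\le\varepsilon$, and (A2) follows.

### Smoothing and a Proximal Step

Put $\Lambda=n^{1/6}$ and $\sigma=\Lambda^{-2}$, so that $\sigma\le1$ and $\sigma\sqrt n=\Lambda$. Let $g$ be a standard Gaussian vector, and define
$$F_s(x)=\mathbb E f(x+sg),\qquad H=\tfrac12(F_\sigma+F_{2\sigma}).$$
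For $s>0$, the function $F_s$ is smooth, convex and 1-Lipschitz. By the Gaussian Poincaré inequality, $f(x+sg)$ has variance at most $s^2$.

The function $s\mapsto F_s(x)$ is even and convex, with derivative $s\Delta F_s(x)$ for $s>0$. Consequently,
$$f\le F_\sigma\le H\le F_{2\sigma},\qquad \sigma^2\Delta F_\sigma\le F_{2\sigma}-F_\sigma\le2(H-f). \tag{A3}$$

For any $y,y'$ and $u=y'-y$,
$$\big(\mathbb E\|\nabla f(y'+\sigma g)-\nabla f(y+\sigma g)\|\big)^2\le\langle u,\nabla F_\sigma(y')-\nabla F_\sigma(y)\rangle\int_0^1\Delta F_\sigma(y+tu)\,dt. \tag{A4}$$
Suppose first that $f$ is smooth with bounded Hessian. The matrix $A=\nabla^2f(y+tu+\sigma g)$ is positive semidefinite, so $\|Au\|\le\langle u,Au\rangle^{1/2}(\operatorname{tr}A)^{1/2}$. Integration over $t$ and $g$ and the Cauchy-Schwarz inequality give (A4).

In general, apply this to $F_s$ in place of $f$ and let $s\to0$. The gradients $\nabla F_s$ converge boundedly to $\nabla f$ almost everywhere. The smoothed functions $F_{\sqrt{\sigma^2+s^2}}$ converge to $F_\sigma$ locally uniformly, together with their derivatives.

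Now define
$$y(x)=\arg\min_y\Big\{\max(H(y),-18)+\frac{\|y-x\|^2}{2\Lambda^2}\Big\}.$$
This is the proximal map of a convex function, so it is 1-Lipschitz [8]. Comparison with $y=x$ shows that
$$H(x)\le4\quad\Longrightarrow\quad H(y(x))\le4,\quad\|y(x)-x\|\le7\Lambda. \tag{A5}$$

**Lemma 2** (Stability of the Perturbed Normal). *Let $\|x-x'\|\le1$, $y=y(x)$ and $y'=y(x')$. If $H(x),H(x')\le4$ and $f(y),f(y')\ge-17$, then*
$$\mathbb E\|\nabla f(y'+\sigma g)-\nabla f(y+\sigma g)\|\le5\Lambda\|x-x'\|.$$

*Proof.* On $[y,y']$ we have $H\le4$ by (A5) and convexity, and $f\ge-18$ because the segment has length at most 1. By (A3), $\Delta F_\sigma\le44\Lambda^4$ there.

Since $H(y)\ge f(y)>-18$, the optimality condition for $y$ is $x=y+\Lambda^2\nabla H(y)$, and likewise for $y'$. With $u=y'-y$, the convexity of $F_{2\sigma}$ gives
$$\langle u,\nabla F_\sigma(y')-\nabla F_\sigma(y)\rangle\le2\langle u,\nabla H(y')-\nabla H(y)\rangle=\frac{2}{\Lambda^2}\big(\langle u,x'-x\rangle-\|u\|^2\big)\le\frac{\|x-x'\|^2}{2\Lambda^2}.$$
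The right side of (A4) is thus at most $22\Lambda^2\|x-x'\|^2$. ∎

### One Trial

Consider the layer $K=\{x:-8\le f(x)\le-4\}$. A trial uses $g$ and an independent number $U$, uniform on $[1;2]$. Both are common to all $x\in K$. With $y=y(x)$, put

(a) $w=x+2\sigma g$, if $H(x)>U+2$;

(b) $w=2x-y$, if $H(x)\le U+2$ and $f(y)<-U-15$;

(c) $w=y+\sigma g$, otherwise.

Let $p=\min(x,w)$, so that $f(p)\ge f(w)$. If $\|g\|>2\sqrt n$, the trial fails. Otherwise:

(i) if $f(p)>-U$, it returns $X(x,2p-x)$;

(ii) if $f(p)\le-U$, case (c) holds, and $f(w)>-U-17$, it returns $X(p,\,p+19\nabla f(w))$;

(iii) in all other cases it fails.

Both outputs are well defined. In (i), $f(2p-x)\ge2f(p)-f(x)>0$. In (ii), the gradient exists almost surely, $f(p)\le-1$, and by (A1)
$$f(p+19\nabla f(w))\ge f(w+19\nabla f(w))\ge f(w)+19>0.$$
Every output is $\le x$. By (A5), $\|p-x\|\le\|w-x\|\le9\Lambda$ in a successful trial, so every output is within $28\Lambda$ of $x$.

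*The trial succeeds with probability at least $1/2$.* Fix $U$. The event $\|g\|>2\sqrt n$ has probability at most $1/4$. The other causes of failure have probability at most $1/4$:

-- In case (a), $f(w)$ has mean greater than 3 and variance at most 4. By Chebyshev's inequality, $f(w)>-1$ with probability at least $3/4$.

-- In case (b), $f(w)\ge2f(x)-f(y)>0$.

-- In case (c), $f(w)$ has mean at least $-U-15$ and variance at most 1. So $f(w)>-U-17$ with probability at least $3/4$.

*The trial is stable.* Let $x,x'\in K$ and $\|x-x'\|\le1$. For fixed $g$, all decisions are determined by comparing $U$ with six functions of $x$. These are $H(x)-2$, $-f(y)-15$, $-f(y+\sigma g)-17$, and $-f(\min(x,w))$ for the three formulas for $w$. Each is 4-Lipschitz. Hence the decisions at $x$ and $x'$ differ with probability at most $24\|x-x'\|$.

If the decisions agree and lead to (i), the outputs differ by at most $C\Lambda\|x-x'\|$, by (A2) with $\ell=18\Lambda$. If they agree and lead to (ii), then (A2) with $\ell=19$ bounds the difference by
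$$C\|x-x'\|+C\|\nabla f(y(x)+\sigma g)-\nabla f(y(x')+\sigma g)\|.$$
This last case can occur only when $x,x'$ satisfy the hypotheses of Lemma 2.

Define $Z$ to be the distance between the outputs if the trial succeeds at both points, $57\Lambda$ if it succeeds at exactly one, and 0 otherwise. Since $Z\le57\Lambda$ always, the preceding estimates give
$$\mathbb EZ\le C\Lambda\|x-x'\|. \tag{A6}$$

### Repetition and Choice of Scale

Perform independent trials, and let $R_Q(x)$ be the output of the first one that succeeds at $x\in K$. Let $\|x-x'\|\le1$. Then $\|R_Q(x)-R_Q(x')\|$ is at most the value of $Z$ in the first trial that succeeds at either point. The event that the first $i-1$ trials fail at both points is independent of trial $i$ and has probability at most $2^{1-i}$. Summing (A6) over $i$ gives
$$\mathbb E\|R_Q(x)-R_Q(x')\|\le C\Lambda\|x-x'\|. \tag{A7}$$
For $\|x-x'\|>1$, the same bound follows from $\|R_Q(x)-x\|\le28\Lambda$.

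Finally, draw $\xi$ uniformly from $[0;1)$, independently of the trials. For $x\in Q$ write $d(x)=-f(x)$. If $d(x)=0$, put $R(x)=x$. Otherwise let $r=r(x)$ be the unique number of the form $2^{\xi+i}$, $i\in\mathbb Z$, with $4r\le d(x)<8r$, and put
$$R(x)=r\,R_{Q/r}(x/r).$$
The same sequence of pairs $(g,U)$ is used for every $r$. Then $R(x)\le x$ and $\|R(x)-x\|\le7\Lambda d(x)$, which is (2).

Let $x,x'\in Q$ with $d(x)\ge d(x')$. If $\|x-x'\|\ge d(x)/2$, then (2) gives (1) with $L=C\Lambda$. Otherwise
$$\mathbb P\{r(x)\ne r(x')\}\le\log_2\frac{d(x)}{d(x')}\le C\,\frac{\|x-x'\|}{d(x)},$$
and on this event the answers differ by at most $C\Lambda d(x)$. For each $\xi$ with $r(x)=r(x')$, we apply (A7) to $Q/r$. This proves (1) on $Q$. Composition with the projection on $Q$, which is 1-Lipschitz, extends the rule to $\mathbb R^n$.

For a general closed convex set, take $p=w$ in the trial. Monotonicity is then not needed, and all conclusions except $R(x)\le x$ remain valid. ∎

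## APPENDIX B: PROOF OF THEOREM 2

The use of many random constraints is suggested by the examples of Nazarov [9] and Talagrand [11], which were constructed for other purposes. Two standard tail bounds are needed.

-- If $\Sigma$ is a sum of independent variables with values in $[0;1]$ and $\mu=\mathbb E\Sigma$, Chernoff's bound states that $\mathbb P\{\Sigma\ge\mu+t\}\le\exp(-t^2/(2\mu+t))$. Taking $t=2\gamma\sqrt\mu+\gamma^2$ gives
$$\mathbb P\{\sqrt\Sigma\ge\sqrt\mu+\gamma\}\le e^{-\gamma^2}\qquad(\gamma>0). \tag{B1}$$

-- If $N$ items are drawn without replacement from a population of which at most one third is marked, then at least half of them are marked with probability at most $e^{-N/18}$ (Hoeffding [3]).

Since $L\ge1$ for every rule, we may assume that $n$ is large. Let $m$ be the largest integer with $17m^28^m\le n$. Put
$$k=m4^m,\qquad\kappa=16mk,\qquad T_\tau=2^{m-\tau},\qquad k_\tau=k/T_\tau,\qquad M=\frac{2^{m/2}}{6m^3}.$$
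Then $M\ge cn^{1/6}(\log n)^{-10/3}$. We shall construct a regular problem on which $L\ge M/512$.

### The Code

An *index* $j$ is a binary string consisting of $m^2$ blocks. The blocks are labelled $(\tau,h)$, where $\tau\in\{1,\dots,m\}$ and $h\in\{1,2,4,\dots,2^{m-1}\}$. Block $(\tau,h)$ has $k_\tau$ bits. The *$\tau$-prefix* of $j$ consists of the blocks whose first label is at most $\tau$. It has at most $2mk_\tau=\kappa/(8T_\tau)$ bits.

For each $i\in\{1,\dots,\kappa\}$, each $\tau$ and each possible $\tau$-prefix, draw an independent fair bit. Let $s_i(j)\in\{0,1\}^m$ be the word whose $\tau$-th letter is the bit drawn for $i$ and the $\tau$-prefix of $j$.

Consider vectors $z$ with coordinates $z_{i,s}$, where $1\le i\le\kappa$ and $s\in\{0,1\}^m$. Their space has dimension $\kappa2^m=16m^28^m$. Let $a_j$ be the unit vector with entries $\kappa^{-1/2}$ at the coordinates $(i,s_i(j))$, and zero elsewhere. Let $B$ be the ball $\|z\|\le2^{m/2}$.

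For $0\le\tau\le m$ define
$$W_{i,\tau}(j,z)=\kappa\sum_s z_{i,s}^2,\qquad Y_\tau(j,z)=\Big(\frac1{\kappa T_\tau}\sum_{i=1}^\kappa\min(W_{i,\tau},T_\tau^2)\Big)^{1/2},$$
where the first sum runs over the words $s$ that agree with $s_i(j)$ in their first $\tau$ letters. For $\tau\ge1$ put
$$S_\tau(j,z)=Y_\tau(j,z)-Y_{\tau-1}(j,z).$$
This score depends on $j$ only through its $\tau$-prefix.

The number $\sqrt{T_\tau}\,Y_\tau$ is obtained by taking the norms of $\kappa$ disjoint groups of coordinates of $z$, capping them at $T_\tau/\sqrt\kappa$, and taking the norm of the resulting vector. It is therefore 1-Lipschitz in $z$. Hence
$$|S_\tau(j,z)-S_\tau(j,z')|\le2T_\tau^{-1/2}\|z-z'\|. \tag{B2}$$

**Lemma 3** (Detection at Some Level). *If $z\in B$ and $\langle a_j,z\rangle\ge3m^3$, then $S_\tau(j,z)>2$ for some $\tau$.*

*Proof.* For each $i$, the number $t=\sqrt{W_{i,m}}$ satisfies
$$t\le1+\frac{W_{i,0}}{T_0}+2\sum_{\tau=0}^{m-1}\frac{\min(W_{i,\tau},T_\tau^2)}{T_\tau}.$$
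Indeed, $W_{i,\tau}\ge t^2$ for all $\tau$. The first term covers $t\le1$, the second covers $t>T_0$, and the $\tau$-th term of the sum covers $T_\tau/2<t\le T_\tau$. Averaging over $i$ gives
$$\langle a_j,z\rangle\le\frac1\kappa\sum_i\sqrt{W_{i,m}}\le2+2\sum_{\tau=0}^{m-1}Y_\tau^2.$$
Also $Y_0\le1$. If all scores were at most 2, we would have $Y_\tau\le2\tau+1$. The right side would then be at most $2+8m^3/3<3m^3$. ∎

**Lemma 4** (Short Lists). *The bits can be fixed so that, for every $z\in B$ and every $\tau$, fewer than $16^m$ of the $\tau$-prefixes have $S_\tau(\cdot,z)\ge1$.*

*Proof.* Fix $z$ and $\tau$, and condition on the bits of all levels below $\tau$. For a given $\tau$-prefix, $W_{i,\tau}$ then has mean $W_{i,\tau-1}/2$. By concavity and $T_{\tau-1}=2T_\tau$,
$$\mathbb E\min(W_{i,\tau},T_\tau^2)\le\min(W_{i,\tau-1}/2,T_\tau^2)\le\tfrac12\min(W_{i,\tau-1},T_{\tau-1}^2).$$
Thus $\mathbb EY_\tau^2\le Y_{\tau-1}^2$. The quantity $\kappa Y_\tau^2/T_\tau$ is a sum of independent variables in $[0;1]$, so (B1) gives
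$$\mathbb P\{S_\tau\ge\tfrac12\}\le e^{-\kappa/(4T_\tau)}.$$
These events are conditionally independent for distinct $\tau$-prefixes, of which there are at most $e^{\kappa/(8T_\tau)}$. The probability that at least $16^m$ of the events occur is therefore at most
$$\big(e^{-\kappa/(8T_\tau)}\big)^{16^m}\le\exp(-16^m).$$

By comparison of volumes, $B$ has a $\frac14$-net with at most $(1+8\cdot2^{m/2})^{\kappa2^m}\le\exp(16m^38^m)$ points. For large $m$ we have $m\exp(16m^38^m-16^m)<1$. So some choice of the bits leaves fewer than $16^m$ prefixes with score at least $\frac12$, at every net point and every level. By (B2), passing from $z\in B$ to a nearest net point changes each score by at most $\frac12$. ∎

Fix such a choice of the bits.

### The Problem and the Reference Objectives

Introduce two further coordinates for each bit position of an index, one for each value of the bit. This requires at most $4mk\le m^28^m$ coordinates. Pad this group with unused coordinates to bring the total dimension to $n$. Points of $\mathbb R^n$ are written as pairs, with the new group first and the $z$-coordinates second.

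Define nonnegative vectors $u_j,b_j$ in the new group as follows. For each position in block $(\tau,h)$:

-- $u_j$ has the entry $32mMh/\sqrt{k_\tau}$ at the coordinate for the value taken by $j$;

-- $b_j$ has the entry $1/(4mM\sqrt{k_\tau})$ at the coordinate for the opposite value.

All other entries are zero. Writing $d_{\tau,h}$ for the Hamming distance within block $(\tau,h)$, we get
$$\|b_l\|=\frac1{4M},\qquad\langle b_l,u_j\rangle=\delta(j,l):=\sum_{\tau,h}\frac{8h}{k_\tau}\,d_{\tau,h}(j,l). \tag{B3}$$

The reference objectives are $x_j=(u_j,0)$. Choose $\eta>0$ so small that $\eta|\langle\mathbf 1,q\rangle|\le\frac14$ whenever $q$ is within distance $M$ of some $x_j$. Put
$$\lambda_l=(b_l,a_l)+\eta\mathbf 1,\qquad Q=\{q:\ \langle\lambda_l,q\rangle\ge-1\text{ for all indices }l\}.$$
This problem is regular and contains every $x_j$. Since $\langle\lambda_j,x_j\rangle\le\frac14$ and $\|\lambda_j\|\ge1$, we have $\operatorname{dist}(x_j,\partial Q)\le\frac54$.

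### What an Answer Reveals

Suppose that (1) holds, with a separate joint distribution for each pair. We may assume $L+1\le M/4$, since otherwise $L\ge M/512$ already. Comparing $x_j$ with a nearest frontier point, which the rule leaves unchanged, gives
$$\mathbb E\|R(x_j)-x_j\|\le\tfrac54(L+1)\le M/2.$$
Write $R(x_j)=x_j-(v,z)$. With probability at least $\frac12$, we have $\|(v,z)\|\le M$.

On this event, let $l$ be a constraint active at $R(x_j)$. By (B3),
$$\langle a_l,z\rangle=1+\delta(j,l)-\langle b_l,v\rangle+\eta\langle\mathbf 1,R(x_j)\rangle\ge\tfrac12\big(1+\delta(j,l)\big).$$
Let $h$ be the power of two with $h\le1+\delta(j,l)<2h$. Then $h\le2M$, so $h$ is one of the block labels. By (B3), $d_{\tau,h}(j,l)<k_\tau/4$ for every $\tau$. Moreover, $6m^3z/h$ lies in $B$ and has scalar product at least $3m^3$ with $a_l$. Lemma 3 applies to it.

Now choose $j$ uniformly at random. There are $m^2$ block labels, so we can fix one label $(\tau,h)$ with the following property. If $\zeta$ denotes the projection of $6m^3z/h$ on $B$, then with probability at least $1/(2m^2)$,
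$$\text{some $\tau$-prefix $l$ has}\quad S_\tau(l,\zeta)>2\quad\text{and}\quad d_{\tau,h}(j,l)<k_\tau/4. \tag{B4}$$

### Neighbouring Reference Objectives

Obtain $j'$ from $j$ by flipping a uniformly random set of $72m$ bits in block $(\tau,h)$. For large $m$, $72m\le k_\tau/12$. Each flip changes two coordinates of $u_j$, so
$$\|x_j-x_{j'}\|=384\,m^{3/2}Mh\sqrt{T_\tau/k}. \tag{B5}$$

For each unordered pair of indices, fix a joint distribution of the two answers that satisfies (1). Draw the answers at $x_j,x_{j'}$ from it, and define $z',\zeta'$ from the answer at $x_{j'}$ as above. The pairs $(j,\zeta)$ and $(j',\zeta')$ are exchangeable. Given $(j,j')$, the distribution of $\zeta$ depends only on $j$. Hence, given $(j,\zeta)$, the set of flipped bits is still uniform.

Consider the list of $\tau$-prefixes
$$\mathcal L(j,\zeta)=\{l:\ S_\tau(l,\zeta)\ge1,\ d_{\tau,h}(j,l)\le k_\tau/3\}.$$
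By Lemma 4, it has fewer than $16^m$ members. Condition on $(j,\zeta)$ and take $l$ in the list. The inequality $d_{\tau,h}(j',l)\le d_{\tau,h}(j,l)$ requires at least half of the flips to occur where $j$ and $l$ disagree. By Hoeffding's bound, this has probability at most $e^{-4m}$.

A prefix belonging to both lists satisfies either this inequality or the one with $j$ and $j'$ interchanged. By exchangeability, for large $m$,
$$\mathbb P\{\mathcal L(j,\zeta)\cap\mathcal L(j',\zeta')\ne\emptyset\}\le2\cdot16^me^{-4m}\le\frac1{4m^2}.$$

Thus, with probability at least $1/(4m^2)$, the event (B4) occurs and the two lists are disjoint. The prefix $l$ of (B4) belongs to the first list, and $d_{\tau,h}(j',l)\le k_\tau/4+72m\le k_\tau/3$. It can be absent from the second list only if $S_\tau(l,\zeta')<1$. By (B2), we then have $\|\zeta-\zeta'\|\ge\sqrt{T_\tau}/2$. Since the projection on $B$ is 1-Lipschitz,
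$$\|R(x_j)-R(x_{j'})\|\ge\|z-z'\|\ge\frac{h\sqrt{T_\tau}}{12m^3}.$$

Taking expectations and using (1) and (B5), we obtain
$$384\,L\,m^{3/2}Mh\sqrt{T_\tau/k}\ \ge\ \frac{h\sqrt{T_\tau}}{48m^5}.$$
Since $\sqrt k=36\,m^{13/2}M^2$, this is $L\ge M/512$, which proves (3). ∎
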